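# A log-log law for the number of retrials in vacation and polling models with glue periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the vacation and polling models of Abidini, Boxma and Resing, a customer is admitted only if he arrives or retries during the glue period that precedes a visit of the server. We let a controller choose every retrial time, using the whole past but not future service times. Arrivals are Poisson, service times are non-constant, and service and switchover times have finite variance. Let $\rho$ be the load and $\Lambda=\log_2\log_2(1/(1-\rho))$. For any number of queues, an average of $\Lambda+O(1)$ retrials per customer is necessary and sufficient for a mean waiting time of order $1/(1-\rho)$. With a bounded mean number of retrials, the best mean waiting time has order $\Lambda/(1-\rho)$. For a single queue we determine the entire trade-off between retrials and scaled waiting time, up to a bounded error.

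**Keywords:** vacation queue, polling model, retrials, glue periods, heavy traffic, optimal control

## 1 Introduction

A customer of a retrial queue who is refused must decide when to come back. Most of the theory replaces this decision by an exponential clock; see Falin and Templeton [10] and Phung-Duc [15]. Elcan [9] and Hassin and Haviv [11] study the choice of the rate of that clock when both retrying and waiting are costly.

Boxma and Resing [7] and Abidini, Boxma and Resing [2] brought retrials into polling models by means of *glue periods*. Each visit to a queue is preceded by a period of constant length, and the visit serves exactly those customers who arrived or retried in that period. In [2] the queue length distributions are derived, and the glue period of a single queue is optimized. Random glue periods are treated in [1], and heavy traffic in [3]. All these papers use exponential retrial times.

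The model describes an optical node, in which a retrial is a passage through a fibre delay line. Every passage degrades the signal, so the number of passages is itself a design criterion [8]. With exponential retrial times this number is large. For one queue its mean is at least $\rho^2/(1-\rho)$, whatever the retrial rate and the glue period (Remark 1). However, it is noted in [2] that a packet can be sent into longer or shorter lines. Likewise, if the glue period is a window for reservations, a refused customer can be told when to call again. We therefore ask what can be achieved when the retrial times are *chosen*.

We allow arbitrary delays, full knowledge of the past, and coordination between customers. Service times are non-constant and are not known before they start. Service and switchover times have finite variance. Write
$$\Lambda=\log_2\log_2\frac1{1-\rho}.$$
Our contributions are as follows.

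(i) For one queue, let $R$ be the number of retrials of a customer, $W$ his waiting time, and $s$ the mean length of a vacation plus a glue period. Every stable policy satisfies
$$\mathbb E R+\frac{1-\rho}{s}\,\mathbb EW\ \ge\ \Lambda-O(1).$$
Every division of $\Lambda$ between the two terms is attained up to $O(1)$.

(ii) For any number of queues, a mean waiting time of order $1/(1-\rho)$ requires $\Lambda-O(1)$ retrials on average at every queue. With $\Lambda+O(1)$ retrials, the load-weighted mean waiting time can be brought within any fixed factor $1+\delta$ of that of ordinary gated polling.

(iii) For any number of queues, a bounded mean number of retrials is possible at all loads. The smallest mean waiting time then has order $\Lambda/(1-\rho)$.

Reaching a random target by repeatedly reducing the distance to its square root is a known idea. It underlies interpolation search (Yao and Yao [16]; Perl, Itai and Avni [13]) and multistage sampling (Lorden [12]; Bartroff [4]), and our chase rule is of that kind. In the queue there is an additional difficulty, because the customers can move the target. A small minority can steer the server so that a glue period occurs near a time fixed long before. Hence the number of retrials alone has no growing lower bound. We show that each steering step is worth at most one retrial, and we price the steps by the work decomposition of Boxma and Groenendijk [5, 6]. We know of no earlier results on controlled retrial times in these models.

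Section 2 treats the single queue and contains the main argument for the lower bound. Section 3 extends that bound to $N$ queues and constructs the policies. Section 4 lists open questions.

## 2 Retrial analysis for the single-queue case

### 2.1 Model description

Customers arrive in a Poisson process of rate $\lambda$. Their service times are i.i.d. copies of a positive, non-constant variable $B$ with mean $b$ and finite variance. The server repeats three activities:

- a vacation $S$, with positive mean and finite variance;
- a glue period, which is an interval $[t,t+G)$ of constant length $G>0$;
- a visit, in which it serves the customers who stuck in that glue period.

Arrivals, service times and vacations are mutually independent. Put $\rho=\lambda b$, $\varepsilon=1-\rho$ and $s=\mathbb ES+G$. We vary $\lambda$ and assume $3/4\le\rho<1$.

An *attempt* is an arrival or a retrial. A customer who attempts during a glue period sticks. Otherwise a *policy* assigns him a later time for his next attempt, and this time cannot be changed afterwards. The policy may use the entire history and may randomize. Future arrivals, and the lengths of services and vacations that have not started, are independent of its information.

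A policy is *stable* if the system has a stationary version with this independence property and with finite workload. In steady state we consider three quantities for a customer:

- $R$, his number of retrials;
- $M$, the number of glue periods that he *misses*, that is, spends in orbit;
- $W$, the time from his arrival to the start of his service.

If all delays equal $G$, then $M=0$ and we obtain the ordinary gated queue with vacations $S+G$. Its waiting time is denoted by $W^{\rm g}$.

The letter $C$ denotes positive constants that do not depend on $\rho$. Their values may change from line to line.

### 2.2 Waiting times and missed glue periods

A policy affects the mean waiting time only through $\mathbb EM$.

**Theorem 1.** *Every stable policy satisfies*
$$\mathbb EW=\mathbb EW^{\rm g}+\frac{s}{1-\rho}\,\mathbb EM,\qquad 
\mathbb EW^{\rm g}=\frac{\lambda\mathbb EB^2}{2(1-\rho)}+\frac{\mathbb E(S+G)^2}{2s}+\frac{\rho s}{1-\rho}. \tag{2.1}$$

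**Proof.** We check that the work decomposition of [5, 6] holds for these policies. Let $V$ be the workload. An integrable increment of a stationary process has mean zero. Applied to $V$, this shows that the server works a fraction $\rho$ of the time. Hence the mean cycle length is $s/\varepsilon$ and the mean visit length is $\rho s/\varepsilon$.

Apply the same fact to $f(V)$, where $f(v)=\int_0^v\min(u,a)\,du$. With PASTA this gives
$$\varepsilon\,\mathbb Ef'(V)=\mathbb E[f'(V);\text{ not serving}]+\lambda\,\mathbb E[f(V+B)-f(V)-Bf'(V)].$$
Letting $a\to\infty$ we obtain, with both sides possibly infinite,
$$\mathbb EV=\frac{\lambda\mathbb EB^2}{2\varepsilon}+\mathbb E[V\mid\text{not serving}]. \tag{2.2}$$

On average $\lambda(s/\varepsilon)\mathbb EM$ customers miss a given glue period. Adding the arrivals during the visit, the mean work at the start of a vacation is $\rho s(\mathbb EM+\rho)/\varepsilon$. The last term of (2.2) exceeds this by $\rho\,\mathbb E(S+G)^2/(2s)$. Finally, $\mathbb EV=\rho\,\mathbb EW+\lambda\mathbb EB^2/2$, because a customer's service time is independent of his waiting time. Substitution gives (2.1). ∎

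**Remark 1.** Suppose that retrial times are exponential with rate $\nu$. Let $Y^{(q)}$ and $Y^{(o)}$ be the numbers in queue and in orbit at the start of a visit. They are nonnegatively correlated. This follows from (2.3) of [2], because (2.5) of [2] shows that the orbit size at the start of a glue period has a nonnegative second factorial cumulant. Also by [2],
$$\mathbb EY^{(o)}\ge\frac{\lambda\rho s}{\varepsilon(e^{\nu G}-1)}.$$
Counting only the time spent in visits, the mean orbit size is at least $\rho\,\mathbb EY^{(o)}+\lambda\rho^2s/(2\varepsilon)$. Multiplying by $\nu/\lambda$ gives
$$\mathbb ER\ge\frac{\nu\rho^2s}{\varepsilon}\Big(\frac1{e^{\nu G}-1}+\frac12\Big)\ge\frac{\rho^2s}{\varepsilon G}\ge\frac{\rho^2}{1-\rho}.$$

### 2.3 A lower bound for all policies

In this subsection, constants depend only on the distributions of $B$ and $S$. In particular they do not depend on $G$ or on the policy. We reveal the length of each service and vacation when it starts, which only enlarges the class of policies.

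We use the Kolmogorov–Rogozin inequality [14, Chapter III]. For a sum $\Sigma$ of $n\ge1$ independent copies of a fixed non-constant variable, it states that
$$\sup_x\mathbb P(x\le\Sigma\le x+u)\le C(1+u)/\sqrt n,\qquad u\ge0. \tag{2.3}$$

Tag a customer. His *checkpoints* $t_0<\dots<t_J$ are his attempts and the ends of glue periods, from his arrival $t_0$ until he sticks at $t_J$. Thus $J\le R+M$. For $k<J$ define:

- $t_k'$, the end of the service or vacation in progress at $t_k$, with $t_k'=t_k$ during a glue period;
- $m_k$, the number of services of the current visit that have yet to start, with $m_k=0$ outside visits;
- $a_k=(\tau_k-t_k')^+$, where $\tau_k$ is the time of his next attempt.

Put $Y_k=\max(1,m_k,a_k)$ and $Y_J=1$. This measures how far the customer is from sticking. One checkpoint can essentially only reduce it to its square root.

**Lemma 1.** *Let $\bar G=1+G$ and $Z_k=\big(\tfrac12\ln Y_k-\ln(\bar GY_{k+1})\big)^+$. Given the history at $t_k$, with $k<J$,*
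$$\mathbb P(Z_k>z)\le Ce^{-z/2},\qquad z\ge0.$$

**Proof.** We drop the index $k$. The event in question is $Y_{k+1}<y$, where $y=\sqrt Ye^{-z}/\bar G$. We may assume $y>1$ and $z\ge\ln4$, so that $Y\ge16$. If $\tau<t'$, then $Y=m=m_{k+1}\le Y_{k+1}$ and the event is impossible. So let $\tau\ge t'$.

Put $n=(m-\lfloor y\rfloor-1)^+$, and let $\Sigma$ be the total length of the next $n$ services. Let $U$ be the sum of $G+y$, the other $m-n$ service times, the next two vacation lengths, and the first service time of the next visit. We sample this last variable even if that visit is empty. Then $U$ is independent of $\Sigma$, and $\mathbb EU\le C\bar Gy$.

If $a<\Sigma$, the next attempt finds more than $y$ services yet to start. If $a>\Sigma+U$, the next checkpoint is the end of a glue period and $a_{k+1}>y$. Therefore
$$\{Y_{k+1}<y\}\subseteq\{\Sigma\le a\le\Sigma+U\}.$$

Suppose first that $m\ge Ye^{-z}$. Then $y\le m/4$ and $n\ge m/2$, so (2.3) bounds the probability by $C\bar Gy/\sqrt m\le Ce^{-z/2}$. If $m<Ye^{-z}$, then $a=Y$, and Markov's inequality gives the bound $(bm+C\bar Gy)/Y\le Ce^{-z}$. ∎

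**Theorem 2.** *For every $G>0$ and every stable policy,*
$$\mathbb ER+\mathbb EM\ \ge\ \Lambda-\log_2\log_2(2+G)-C. \tag{2.4}$$

**Proof.** We may assume $\mathbb EJ<\infty$. For a constant $\kappa\ge1$, put
$$x_k=\ln\min(Y_k,\varepsilon^{-1/2})+2\ln\bar G+\kappa .$$
Write $x=x_k$, $x'=x_{k+1}$ and $Z=Z_k$. The definition of $Z$ gives $x'\ge x/2+\kappa/2-Z$; the truncation at $\varepsilon^{-1/2}$ preserves this inequality. We use
$$\ln(2x'/x)\ge1-x/(2x').$$
If $Z\le\kappa/4$, the right side is at least $\kappa/(3x)$, since $x\ge\kappa$. In all cases $x\le2x'+2Z\le2x'(1+Z)$, so the right side is at least $-2Z(1+Z)/x$. Given the history at $t_k$, it follows that
$$\mathbb E\ln(2x'/x)\ge\frac1x\Big(\frac\kappa3\,\mathbb P(Z\le\kappa/4)-2\,\mathbb E[Z(1+Z)]\Big).$$
By Lemma 1 this is nonnegative when $\kappa$ is a large constant. Hence $k+\log_2x_k$, stopped at $J$, is a submartingale. The $x_k$ are bounded, so optional stopping gives
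$$\mathbb EJ\ge\mathbb E\log_2x_0-\log_2(2\ln\bar G+\kappa). \tag{2.5}$$

Visits occur at rate $\varepsilon/s$, and the size of a visit is fixed before its service times are known. Thus the last $n$ services of the visits occupy a fraction at most $nb\varepsilon/s$ of the time. By PASTA,
$$\mathbb P(m_0<\varepsilon^{-1/2})\le\varepsilon+(\varepsilon^{-1/2}+1)b\varepsilon/s\le C\sqrt\varepsilon .$$
Since $x_0\ge1$ always, we get $\mathbb E\log_2x_0\ge\Lambda-C$. Now (2.4) follows from (2.5) and $J\le R+M$. ∎

### 2.4 Optimizing the retrial times

From here on constants may also depend on $G$. The bound (2.4) is attained along its whole length.

**Theorem 3.** *For every integer $j$ with $0\le j\le\Lambda$ there is a stable policy with*
$$\mathbb ER\le\Lambda-j+C,\qquad \mathbb EM\le j+C,$$
*where $C$ does not depend on $j$. Consequently, for fixed $\beta>0$,*
$$\inf\big\{\mathbb ER+\beta(1-\rho)\mathbb EW\big\}=\min(1,\beta s)\,\Lambda+O(1), \tag{2.6}$$
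*the infimum being over all stable policies.*

**Proof.** The first statement is the case $N=1$ of Theorem 5 below. By Theorem 1, the cost in (2.6) is $\mathbb ER+\beta s\,\mathbb EM+O(1)$. Theorem 2 gives the lower bound. The choices $j=0$ and $j=\lfloor\Lambda\rfloor$ give the upper bound. ∎

The basic component of the policies concerns a single visit, so we describe it here. Fix $g\in(0,G]$ and a large integer $c$, on which constants may depend. Put
$$n_k=2^{2^k+k+c},\qquad\text{so that}\qquad n_{k+1}/n_k^2=2^{1-k-c},\qquad k\ge0. \tag{2.7}$$
A number $u\in(n_k,n_{k+1}]$ has *level* $k$, and we then write $d(u)=u-n_k/2$.

**Chase rule.** An attempt that finds $m>n_0$ services yet to start is followed by a delay $b\,d(m)$. If $m\le n_0$, the delay is $g$.

**Lemma 2.** *Consider a visit from one of its service starts until its end $t_E$, given the history before that start. There are random variables $H$ and $\Delta$, independent of everything that is sampled after $t_E$, such that*
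$$\mathbb EH^2\le C,\qquad \mathbb E[(1+\Delta)^2;\Delta>0]\le\eta_c,\qquad \lim_{c\to\infty}\eta_c=0.$$
*Every sequence of attempts that begins in this part of the visit and follows the chase rule has two properties.*

*a) Apart from the first attempt at each level, at most $H$ attempts fall in the visit.*

*b) The first attempt at or after $t_E$ comes before $t_E+\Delta+g$.*

**Proof.** Number the service times backwards from the end of the visit, and extend them to an infinite i.i.d. sequence with partial sums $\Sigma_m$. When $m$ services have yet to start, the time left lies in $(\Sigma_m,\Sigma_{m+1}]$.

a) Let $D_k=\max_{m\le n_{k+1}+1}|\Sigma_m-bm|$. After one delay at level $k$, the time left is at most $b+D_k+bn_k/2$. Level $k$ is over when the time left reaches $\Sigma_{n_k+1}\ge b+bn_k-D_k$. Delays at this level exceed $bn_k/2$, so there are at most $4D_k/(bn_k)$ further attempts at level $k$. We can therefore take
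$$H=1+\frac{\Sigma_{n_0+1}}g+\sum_{k\ge0}\frac{4D_k}{bn_k}.$$
Doob's inequality gives $\mathbb ED_k^2\le Cn_{k+1}$. By (2.7) the series converges in $L^2$.

b) Take $\Delta=\sup_{m>n_0}(b\,d(m)-\Sigma_m)^+$, for which b) is immediate. Since $B\ge0$, we have $\mathbb Ee^{-\theta(B-b)}\le e^{\theta^2\mathbb EB^2/2}$ for $\theta\ge0$. Hence
$$\mathbb P\Big(\max_{m\le n}(bm-\Sigma_m)\ge x\Big)\le\exp\Big(-\frac{x^2}{2n\,\mathbb EB^2}\Big). \tag{2.8}$$
Level $k$ contributes at most $bn_{k+1}$ to $\Delta$. By (2.7) and (2.8), it contributes at all with probability at most $\exp(-\gamma2^{k+c})$, where $\gamma=b^2/(16\,\mathbb EB^2)$. So we can take
$$\eta_c=\sum_{k\ge0}(1+bn_{k+1})^2\exp(-\gamma2^{k+c}),$$
which is finite for large $c$ and tends to zero. ∎

**Remark 2.** (i) The randomness of the service times is needed in Theorem 2. If they are constant, a customer can wait $bm$ and then retry every $G$ time units. This gives $M=0$ with bounded $\mathbb ER$.

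(ii) Nothing like Theorem 3 holds for the classical $M/M/1$ retrial queue, when the remaining service time is not observed. Let $\mu$ be the service rate and $\theta\le\lambda(1+\mathbb ER)$ the rate of attempt epochs. After each such epoch the server is busy for an exponential time, which is independent of the gap to the next epoch. Jensen's inequality gives
$$\rho\le\frac\theta\mu\big(1-e^{-\mu/\theta}\big)\le\frac1{1+\mu/(2\theta)}.$$
Thus $1+\mathbb ER\ge1/(2(1-\rho))$ under every stable policy.

## 3 Retrial analysis for the $N$-queue case

### 3.1 Model description

The server now visits $Q_1,\dots,Q_N$ cyclically, with indices taken modulo $N$. Type-$i$ customers arrive at $Q_i$ in a Poisson process of rate $\lambda_i$. Their service times $B_i$ are positive and non-constant, with mean $b_i$ and finite variance. A visit to $Q_i$ is preceded by a glue period $G_i>0$ and followed by a switchover time $S_i$ of finite variance. We assume $\sum_i\mathbb ES_i>0$ and make the same independence assumptions as before.

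Put $\rho_i=\lambda_ib_i$, $\rho=\sum_i\rho_i$ and $s=\sum_i(\mathbb ES_i+G_i)$. We vary $\rho\in[3/4,1)$ while keeping the ratios of the positive rates $\lambda_i$ fixed.

A type-$i$ customer can stick only in a glue period of $Q_i$, and $M_i$ counts only the glue periods of $Q_i$ that he misses. Policies, stability, $R_i$, $W_i$ and $W_i^{\rm g}$ are defined as in Section 2.1.

### 3.2 Waiting times and the lower bound

**Theorem 4.** *Every stable policy satisfies*
$$\sum_i\rho_i\mathbb EW_i=\sum_i\rho_i\mathbb EW_i^{\rm g}+\frac s{1-\rho}\sum_i\rho_i\mathbb EM_i, \tag{3.1}$$
*and, for each $i$,*
$$\mathbb ER_i+N\,\mathbb EM_i\ge\Lambda-\log_2\log_2\big(2+\max_hG_h\big)-C. \tag{3.2}$$
*Here $C$ depends only on $N$ and the service and switchover time distributions.*

**Proof.** The proof of (2.2) is unchanged, with $\sum_i\lambda_i\mathbb EB_i^2$ in place of $\lambda\mathbb EB^2$. Moreover, $\mathbb EV=\sum_i\rho_i\mathbb EW_i+\sum_i\lambda_i\mathbb EB_i^2/2$.

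At the start of any switchover, the type-$i$ work has two parts. The first is the work that missed the last glue period of $Q_i$, with mean $\rho_is\,\mathbb EM_i/\varepsilon$. The second is the work that has arrived since that glue period ended. Its mean is the same for all policies, because the mean visit lengths are always $\rho_hs/\varepsilon$. Switchover times are independent of the past. So $\mathbb E[V\mid\text{not serving}]$ exceeds its value in the gated system by the last term of (3.1), which proves (3.1).

For (3.2), use the ends of the glue periods of *all* queues as checkpoints. Then $J\le R_i+NM_i+N-1$. The proof of Lemma 1 applies with $\bar G=1+\max_hG_h$, with switchovers in place of vacations, and with the service time distribution of the queue being visited. Visits occur at rate $N\varepsilon/s$, so again $\mathbb P(m_0<\varepsilon^{-1/2})\le C\sqrt\varepsilon$. Thus (2.5) gives (3.2). ∎

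For exponential retrials, $\mathbb EM_i=(1-\varepsilon G_i/s)/(e^{\nu_iG_i}-1)$, and (3.1) is the pseudo conservation law of [2].

### 3.3 A family of policies

The policy with parameter $j$ chases the end of a long visit down to level $j$. It then fixes an appointment for the waiting customers, and uses a few of them to steer the server towards it.

Let $g=\min_iG_i$ and $m_*=\varepsilon^{-1/6}$. Take an integer $0\le j\le\Lambda-6$. We assume that $\varepsilon$ is small, depending on $c$, so that
$$n_j^2\le\varepsilon^{-1/18}=m_*^{1/3}. \tag{3.3}$$

**Ordinary mode.** Every delay equals $g$. No glue period is missed in this mode.

**Episodes.** Suppose that in ordinary mode a service starts at $Q_h$, and that $m\ge m_*$ services remain in the visit, including this one. Then an episode of *size* $m$ opens. Call this visit the *opening visit*, measure time from this moment, and put
$$\Omega=b_hm+m^{2/3},\qquad i=h+1.$$
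The episode ends at $\Omega$, when ordinary mode resumes. Any attempt that the rules below would place after $\Omega$ is placed at $\Omega$.

A refused customer of a type other than $i$ is sent to $\Omega$. A refused type-$i$ customer is sent to the next *meeting*. The first meeting is at time $g$, and each meeting determines the next. A meeting in a glue period of $Q_i$ is the *landing*: all type-$i$ customers in orbit then stick. After the landing, every refused customer is sent to $\Omega$.

Meetings follow the chase rule during the opening visit, and during visits that contain customers admitted by the extra attempts described next. Otherwise they are $g$ apart. There is one exception.

**The funnel.** If $j\ge1$, let $t^*$ be the first meeting at which at most $n_j$ services of the opening visit have yet to start. That visit may already be over. Unless $t^*$ is the landing, the next meeting is fixed at
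$$T=t^*+2b_hn_j.$$
For every integer $l\ge1$ with $T-lG_i>t^*$, put $u=lG_i/b_i$. If $u>n_0$, then $\lceil d(u)\rceil$ of the customers present at the meeting $t^*$ receive an *extra attempt* at $T-lG_i$. Those who fail are then sent to $T$.

No customer receives more than one extra attempt. The funnel therefore needs at most $Cn_j^2$ customers, and it is omitted if too few are present.

Each glue period of $Q_i$ contains exactly one point of the grid $T-G_i\mathbb Z$. So the work admitted in it fills nearly all the time left until $T$.

### 3.4 Analysis of one episode

Call a delay *short* if it is less than $\varepsilon^{-2}$. Let $X$ be the number of meetings in the episode whose planned delay is short. During the episode, a type-$i$ customer is assigned at most $X+3$ short delays. Any other customer is assigned at most one.

Fix $\alpha\in(0,1)$ such that $24\alpha<\lambda_qb_h$ for all $q,h$ and all $\rho\ge3/4$. An episode *succeeds* if both of the following hold:

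- the landing occurs in $[\Omega-2m^{2/3},\Omega)$;
- at $\Omega$, the visit following the landing is in progress, with at least $\alpha m$ services yet to start.

**Lemma 3.** *There is a random variable $M^*\le Cm$ such that no customer misses more than $M^*$ glue periods in the episode. Uniformly in $j$ and in the history at the opening:*

*a) $\mathbb EX\le\Lambda-j+C$;*

*b) $\mathbb EM^*\le\mu$, where $\mu=j+C$ for $j\ge1$, and $\mu=(1+1/g)\eta_c+o(1)$ for $j=0$, as $\rho\uparrow1$;*

*c) the mean non-serving time in the episode is at most $C(j+1)$;*

*d) the episode fails with probability at most $Cm^{-1/3}$.*

**Proof.** *An exceptional event.* Let $\mathcal A$ be the event that:

- the first $\lfloor m/2\rfloor$ services last longer than $b_hm/4$;
- at least $3\alpha m$ type-$i$ customers arrive before time $b_hm/4$;
- the service times of these arrivals and the $m$ opening services add up to more than $\Omega$.

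By (2.8) and the Poisson tail bound, $\mathbb P(\mathcal A^c)\le Ce^{-m/C}$. The numbers of meetings and glue periods in the episode are always at most $Cm$. We use this bound as $M^*$ on $\mathcal A^c$. That event then contributes $o(1)$ to a), b) and c).

On $\mathcal A$ the first meeting falls in the opening visit, so the orbits of the other types stay away until $\Omega$. By (3.3) there are enough customers for the funnel. The visit following the landing cannot end before $\Omega$.

For upper bounds, let the schedule continue beyond $\Omega$ until the landing, with the other orbits kept away. On $\mathcal A$ we take for $M^*$ the number of glue periods of $Q_i$ in the episode that precede the one containing the landing. This also bounds the misses of other types, because $Q_i$ is the first queue after the opening visit.

*Routine time.* Measure cycles from one start of a glue period of $Q_i$ to the next. The *routine time* of a cycle consists of its switchovers, its glue periods, and the services of customers who stick on arrival. The routine times are i.i.d. with bounded second moment, and each is independent of the history at the start of its cycle. Between the end $t_E$ of the opening visit and the landing, the only other activity is the service of customers admitted by extra attempts.

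For a visit with variables $H,\Delta$ as in Lemma 2, put
$$\widehat H=H+2+\big(O_0+O_1+\dots+O_{\lceil\Delta/g\rceil+2}\big)/g .$$
Here $O_0$ is the routine time of the cycle containing the visit, and $O_1,O_2,\dots$ are those of the next cycles. For the opening visit, $O_0$ is the switchover that follows it. Since $\Delta$ is independent of $O_1,O_2,\dots$, we have $\mathbb E\widehat H^2\le C$.

Suppose a visit is chased to its end and meetings are then $g$ apart. By Lemma 2b), at most $\lceil\Delta/g\rceil$ glue periods of $Q_i$ are missed. Apart from one meeting per level, there are at most $\widehat H$ meetings up to the landing.

*The case $j=0$.* A level with short delays has $b_hn_k/2<\varepsilon^{-2}$, so there are at most $\Lambda+C$ such levels. This proves a). Part b) follows from $\mathbb E\lceil\Delta/g\rceil\le(1+1/g)\eta_c$.

*The case $j\ge1$.* Before $t^*$ only levels $k\ge j$ are met. This part of the episode contributes at most $\Lambda-j+C+H$ to $X$, and at most $\lceil\Delta/g\rceil$ to $M^*$.

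Call a cycle a *step* if its glue period at $Q_i$ starts after $t^*$ and ends by $T$. That glue period contains one point $T-lG_i$ with $l\ge1$. The *position* of the step is $u=lG_i/b_i$, and it is known when the step starts. Positions strictly decrease.

Consider a step whose position has level $k$. It lasts $\lceil d(u)\rceil$ service times plus a routine time $O$. Define $u'$ in the same way for the next cycle, allowing $l\le0$. Then
$$b_i|u'-n_k/2|\le|\xi|+O+G_i+b_i,$$
where $\xi$ is the centred sum of those service times. The second moment of the right side is at most $Cn_{k+1}$, with $C$ independent of $c$. By Chebyshev's inequality and (2.7), for large $c$,
$$\mathbb P\big(u'\notin(0,n_k)\mid\text{history at the start of the step}\big)\le2^{-k-1}. \tag{3.4}$$

Hence the mean number of steps at level $k$ is at most $(1-2^{-k-1})^{-1}\le1+2^{-k}$. There are at most $j+C$ levels, and at most $b_in_0/G_i$ steps with $u\le n_0$. So the mean number of steps is at most $j+C$. Each step accounts for one missed glue period.

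It remains to count meetings and misses from $T$ onwards. A step at level $k$ is the last step only if $u'\le0$, which has probability at most $2^{-k-1}$ by (3.4). In that case both counts are at most $k+2+F+\widehat H$. Here $F$ is the number of new arrivals who stuck in the step's glue period at $Q_i$, and $\widehat H$ belongs to the ensuing visit. By Cauchy–Schwarz, all these steps together contribute at most
$$\sum_{k\ge0}(1+2^{-k})\,2^{-(k+1)/2}\,C(k+1)\le C$$
to the two means. The boundedly many steps with $u\le n_0$ contribute at most $C$ each.

Suppose finally that there is no step. Then both counts are bounded by the variable $\widehat H$ of the opening visit, with $j$ more meetings if that visit is still in progress at $T$. The latter event requires $\Sigma_{n_j+1}>2b_hn_j$ and has probability at most $C/n_j$. So the contribution is again bounded. This proves a) and b).

*Parts c) and d).* At most $N(M^*+2)$ switchovers start in the episode, so c) follows from b) and Wald's identity.

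By Chebyshev's inequality, $|t_E-b_hm|\le m^{2/3}/2$ except with probability $Cm^{-1/3}$. On $\mathcal A$, the time from $t_E$ to the end of the landing glue period has mean at most
$$C(j+1)+Cn_j^2\le Cm^{1/3},$$
by the count of cycles above, Wald's identity and (3.3). This time is therefore less than $m^{2/3}/2$, except with probability $Cm^{-1/3}$.

On $\mathcal A$ the next visit contains at least $3\alpha m-Cn_j^2\ge2\alpha m+1$ customers. By (2.8), its first $\lfloor\alpha m\rfloor$ services last longer than $2m^{2/3}$, except with exponentially small probability. This proves d). ∎

### 3.5 Steady-state analysis

**Theorem 5.** *Fix the glue periods.*

*a) There is a constant $C$ such that, for every $\rho\in[3/4,1)$ and every integer $0\le j\le\Lambda$, some stable policy satisfies*
$$\mathbb ER_i\le\Lambda-j+C,\qquad\mathbb EM_i\le Nj+C,\qquad i=1,\dots,N.$$

*b) For every $\delta>0$ there is a constant $C_\delta$ such that, for every $\rho\in[3/4,1)$, some stable policy satisfies*
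$$\mathbb ER_i\le\Lambda+C_\delta,\qquad\mathbb EM_i\le\delta,\qquad i=1,\dots,N.$$

**Proof.** If $\varepsilon$ is bounded away from zero, we use ordinary mode throughout. So let $\varepsilon$ be small. By enlarging $C$ we may assume $j\le\Lambda-6$, and we use the policy of Section 3.3.

*Stages.* Divide time into stages, each beginning at the start of a service or switchover in ordinary mode. If no episode opens there, the stage lasts until the end of the next glue period and counts as a success. Its mean length is at most $Cm_*$.

Otherwise the stage consists of the episode and the time until the next start of a service or switchover. It succeeds if the episode does. The additional time has mean at most
$$C+C\sum_h\sum_{k\ge0}\big(\mathbb E(B_h-k)^++\mathbb E(S_h-k)^+\big)\le C, \tag{3.5}$$
because the mean number of service and switchover starts in a unit interval is bounded. This also holds conditionally on all arrival times.

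A successful stage moves the server from $Q_h$ to $Q_{h+1}$. It completes the visit to $Q_h$ and admits every type-$(h+1)$ customer who was in orbit when it began. So after $N+1$ consecutive successes, everyone initially present has been served.

By Lemma 3d), each stage fails with conditional probability $o(1)$. The mean number of stages until such a run of successes is therefore at most $2(N+1)$. Hence, from the start of any stage, a customer has on average
$$\text{at most } Cm_* \text{ further short delays and } 2(N+1)\mu \text{ further misses.} \tag{3.6}$$

*Stability.* Let $v$ be the sum of the mean service times of the customers present at the start of a stage. Let $\sigma$ be the time until $N+1$ consecutive successes have occurred, and let $v'$ be the corresponding sum at that time. By Lemma 3c) and (3.5), the non-serving time $I$ before $\sigma$ has mean at most $C\Lambda$. Balancing the work, first up to $\min(\sigma,t)$ and then letting $t\to\infty$, gives $\mathbb E\sigma<\infty$ and
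$$\mathbb Ev'=v-\varepsilon\,\mathbb E\sigma+\mathbb EI .$$
Since $\mathbb E\sigma\ge v$, we have $\mathbb Ev'\le v-\varepsilon\,\mathbb E\sigma/2$ whenever $v$ exceeds some $v_0$. So the system returns to $\{v\le v_0\}$ in bounded mean time.

From that set it reaches the empty state, at the start of a switchover out of $Q_1$, within a bounded time and with probability bounded away from zero. It suffices that nobody arrives for a while. Indeed, each episode uses up a service, and ordinary mode misses nobody. The system is therefore regenerative with finite mean cycle length, and the policy is stable.

*Customers who arrive in a large episode.* First consider a type-$q$ customer who is in orbit at the opening of an episode at $Q_h$ of size at least $\alpha\varepsilon^{-1/2}$. Write $q=h+r$ with $1\le r\le N$.

As long as they succeed, the next $r$ stages are episodes of size at least $\alpha^N\varepsilon^{-1/2}$. Each fails with probability at most $C\varepsilon^{1/6}=C/m_*$. Our customer attends meetings only in the last of them. By Lemma 3, (3.5) and (3.6), he has on average
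$$\text{at most } \Lambda-j+C \text{ further short delays and } r\mu+o(1) \text{ further misses.} \tag{3.7}$$

Next, the number $A$ of type-$q$ arrivals in an episode of size $m$ is Poisson with mean $\lambda_q\Omega$. Split according to whether $A\le(1+m^{-1/3})\lambda_q\Omega$. For any random variable $0\le\zeta\le Cm$ this gives
$$\mathbb E[A\zeta]\le\lambda_q\Omega\,\big((1+m^{-1/3})\mathbb E\zeta+C/m\big). \tag{3.8}$$
We apply (3.8) to $X$, to $M^*$ and to the indicator of failure. Since $\Lambda m^{-1/3}=o(1)$, the bounds of Lemma 3 also hold on average over the arrivals, with an error $o(1)$ in a) and b).

Now let $m\ge\varepsilon^{-1/2}$.

- If $q=h+1$, these arrivals receive on average at most $\Lambda-j+C$ short delays and $\mu+o(1)$ misses in the episode. Only those who arrive in a failed episode, or in the last $2m^{2/3}$ time units, can remain in orbit. They form a fraction at most $C/m_*$, and (3.6) applies to them.
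- If $q\ne h+1$, they receive one delay and on average at most $\mu+o(1)$ misses in the episode. After a success, (3.7) applies with $r\le N-1$. After a failure, which concerns a fraction at most $C/m_*$, we use (3.6).

By (3.5), the rest of the stage adds a bounded mean number of delays. In both cases the averages per customer are thus at most $\Lambda-j+C$ short delays and $N\mu+o(1)$ misses.

*The remaining customers.* Every successful stage contains the end of a glue period, so stages occur at rate at most $2N\varepsilon/s$. Ordinary mode and episodes of size below $\varepsilon^{-1/2}$ therefore occupy a fraction at most $C\sqrt\varepsilon$ of the time.

A customer who arrives in ordinary mode retries during the rest of the service or switchover then in progress. By PASTA and the finite second moments, these retrials contribute at most $C$ to the overall mean. Apart from them, (3.6) and (3.8) bound the averages for the remaining customers by $Cm_*$ short delays and $C\Lambda$ misses. After multiplication by $C\sqrt\varepsilon$, both are $o(1)$.

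*Conclusion.* We have shown that $\mathbb EM_i\le N\mu+o(1)$, and that the mean number of short delays is at most $\Lambda-j+C$. The gated term in (3.1) is $O(1/\varepsilon)$ by [6], so $\mathbb EW_i\le C\Lambda/\varepsilon$. A customer has at most $\varepsilon^2W_i$ delays that are not short, and their mean number is therefore $o(1)$. This proves a). For b), take $j=0$ and choose $c$ such that $N(1+1/g)\eta_c<\delta/2$. ∎

**Corollary 1.** *Put $w=(1-\rho)\sum_i\rho_i\mathbb EW_i$ and let $\rho\uparrow1$. The stable policy and the glue periods may both depend on $\rho$.*

*a) If $w$ is bounded, then $\mathbb ER_i\ge\Lambda-O(1)$ for every $i$. For fixed glue periods and fixed $\delta>0$, one can have $\mathbb ER_i\le\Lambda+O(1)$ for every $i$, with $w$ at most $1+\delta$ times its value in the gated system.*

*b) If some $\mathbb ER_i$ is bounded, then $w\ge\Lambda/C$ for $\rho$ near one. One can have $w=O(\Lambda)$ with all $\mathbb ER_i$ bounded.*

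**Proof.** By [6], the gated term in (3.1) is at least $\rho^2s/(2\varepsilon)$. Since $s\ge\sum_h\mathbb ES_h>0$, equation (3.1) gives $\max_hG_h\le Cw$ and $\mathbb EM_i\le Cw$. Then (3.2) yields $\mathbb ER_i+Cw\ge\Lambda-C$, which contains both lower bounds. The upper bounds follow from (3.1), using Theorem 5b) for a), and Theorem 5a) with $j=\lfloor\Lambda\rfloor$ for b). ∎

## 4 Conclusions and suggestions for future research

When service times are random, the distance between a customer and his glue period can be reduced only by taking successive square roots. Each reduction costs either a retrial or a switchover, and work decomposition converts the switchovers into waiting time. For one queue this determines the trade-off between $\mathbb ER$ and $(1-\rho)\mathbb EW$ up to a bounded error. For $N$ queues it determines the number of retrials needed for waiting times of order $1/(1-\rho)$, and the order of the waiting time when the mean number of retrials is bounded.

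For $N\ge2$ we have not found the exact trade-off curve. The coefficients of $\mathbb EM_i$ in Theorems 4 and 5 differ by a factor $N^2$. Closing this gap seems to require an optimal choice of the queues for which a funnel is run, and of the order in which this is done. We have also made no attempt to obtain small additive constants.

Three changes of the model are natural for optical nodes and reservation systems. One may restrict the delays to a small set of fibre lengths. One may impose a hard limit on the number of retrials and accept losses. Finally, one may let each customer minimize his own cost. The funnel relies on cooperation, and we do not know whether comparable steering can occur in equilibrium.
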